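# Minimax Estimation of Large Marginal Covariance Matrices with Multiple Conditioning Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging marginal regression (MAMAR) replaces a covariance matrix depending on $p$ conditioning variables by a proxy built from matrices that depend on one variable each. This paper asks whether such marginal matrices are easier to estimate than the matrix they come from. We consider $n$ independent, centred, conditionally Gaussian observations of dimension at least $n^4$, whose conditional covariance matrix is smooth, well conditioned and sparse at each point. Under the operator norm the answer is no. Every marginal covariance matrix, including the unconditional one, has the same $p$-dimensional minimax rate as the full matrix, and the MAMAR proxy is at least as hard to estimate. We also find the minimax rate, up to a factor $(\log n)^{3/2}$, when only some conditioning variables are used. It has three regimes, and in the middle one it does not depend on $p$. For estimators that treat the entries separately, each omitted variable raises the effective dimension by one.

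*Keywords:* curse of dimensionality, dynamic covariance matrix, MAMAR, minimax rate, omitted variables, sparsity.

## 1 Introduction

Sparsity makes it possible to estimate a covariance matrix whose dimension far exceeds the sample size. For a static matrix, thresholding is consistent in the operator norm (Bickel and Levina, 2008) and minimax optimal (Cai and Zhou, 2012). Chen and Leng (2016) combine thresholding with kernel smoothing for a matrix that depends on one conditioning variable. Yu *et al* (2025) use random forests for several variables, and obtain a rate that deteriorates with their number. Chen, Li and Linton (2017) propose to avoid this deterioration by changing the target to one that involves only univariate regressions.

To describe that target, let $U_t=(U_{t1},\ldots,U_{tp})^\top\in[0,1]^p$. Let $X_t\in\mathbb R^d$ have conditional mean zero and conditional covariance matrix $\Sigma_0(u)=[\sigma_{ij}(u)]$ given $U_t=u$. The marginal regressions are
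$$\mathcal C_l(u_l)=[c_{ij,l}(u_l)]=\mathsf E(X_tX_t^\top\mid U_{tl}=u_l).$$
The $(i,j)$-entry of the MAMAR proxy $\Sigma_A^\star(U_t)$ is the least squares projection of $X_{ti}X_{tj}$ on $1,c_{ij,1}(U_{t1}),\ldots,c_{ij,p}(U_{tp})$ (cf. Li, Linton and Lu, 2015). More generally, write $U_t^{[k]}$ for the first $k$ conditioning variables and define
$$\Sigma_{[k]}(x)=\mathsf E\big(X_tX_t^\top\mid U_t^{[k]}=x\big),\qquad 0\le k\le p.$$
Thus $\Sigma_{[0]}$ is the unconditional covariance matrix, $\Sigma_{[1]}=\mathcal C_1$ and $\Sigma_{[p]}=\Sigma_0$.

Chen, Li and Linton (2017) assume that the proxy is sparse. We ask what happens when sparsity is assumed of the true matrix instead:
$$\sup_u\max_i\sum_{j=1}^d|\sigma_{ij}(u)|^q\le c_d,\qquad 0\le q<1,\tag{1.1}$$
with $0^0=0$. This is the condition of Chen and Leng (2016) and Yu *et al* (2025). It lets the positions of the large entries move with $u$. Suppose that the entries have Hölder smoothness $\beta$, and call
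$$\tau(m)=c_d\left(\frac{\log d}{n}\right)^{\beta(1-q)/(2\beta+m)}$$
the rate with *effective dimension* $m$. Each entry of $\Sigma_{[k]}$ is a $k$-variate regression function, so one might expect the rate $\tau(k)$ for $\Sigma_{[k]}$ and $\tau(1)$ for the proxy.

We prove three results for independent, conditionally Gaussian data with $d\ge n^4$, under the conditions of Section 3.1.

1. The minimax rate for $\Sigma_{[k]}$ is $\tau(p)$ for every $k$, including $k=0$. The proxy cannot be estimated faster, and has exactly this rate when the conditioning variables are independent.
2. If only the first $r\ge k$ variables are used, we determine the minimax rate up to a factor $(\log n)^{3/2}$. For bounded $c_d$ and polynomial $d$, its effective dimension is the median of $p$, $(2-3q)\beta+k$ and $2p-r$.
3. Among estimators that use these $r$ variables and treat each entry separately, the optimal rate is $\tau(2p-r)$. Thresholding a univariate smoother at a fixed level therefore has effective dimension at least $2p-1$, whereas thresholding a $p$-variate smoother and then averaging achieves $p$.

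The closest lower bounds are those of Cai and Zhou (2012) and of Tao, Wang and Zhou (2013), who treat integrated volatility matrices. Both impose sparsity on the matrix being estimated. To our knowledge, the minimax rates for averages of a matrix function satisfying (1.1) have not been determined before.

Several of our tools come from earlier work. For $k=p$, the upper bound follows the standard argument of Chen and Leng (2016). Averaging a full-dimensional smoother is the marginal integration idea of Linton and Nielsen (1995). Our second estimator uses masked covariance matrices (Levina and Vershynin, 2012), selected by a minimum distance rule in the spirit of Yatracos (1985). Its analysis uses a dyadic decomposition familiar from spectral graph theory (Bilu and Linial, 2006). The main lower bound applies the second moment method (Ingster and Suslina, 2003) to bipartite perturbations like those of Cai and Zhou (2012).

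Section 2 constructs the estimators, Section 3 states the theorems, Section 4 interprets the rates and Section 5 concludes. Proofs are in Appendices A and B. We write $\|\cdot\|_O$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\odot$ for the Hadamard product. Positive constants $c,C$ depend only on $p,\beta,q$ and the bound $L$ of Section 3.1, and may change from line to line.

## 2 Estimation methodology

Fix $0\le k\le r\le p$. The target is $\Sigma_{[k]}$ and the data are $(U_t^{[r]},X_t)$, $1\le t\le n$.

### 2.1 Reduction to matrix coefficients

Let $1/h$ be a power of two, and divide $[0,1]^p$ into cubes of side $h$, called *cells*. Cells that share their first $k$ coordinates form a *slab*, and cells that share their first $r$ coordinates form a *group*. The data reveal the group of an observation, but not its cell unless $r=p$. Put
$$R=h^{k-r},\quad M=h^{r-p},\quad \nu=nh^k,\quad s=c_dh^{-\beta q},\quad \delta=sh^\beta,\quad N_0=s/\delta^2 .$$
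A slab has $R$ groups and a group has $M$ cells. Lemma 1 will show that on each cell, $\Sigma_0$ has a fixed support with at most $C_0s$ entries per row, up to an error of order $\delta$.

Three bandwidths govern the problem:
$$h_1=\Big(\frac{\log d}{n}\Big)^{\frac1{2\beta+p}},\qquad h_2=n^{-\frac1{2\beta+2p-r}},\qquad h_3=\Big(\frac{\log d}{nc_d^3}\Big)^{\frac1{(4-3q)\beta+k}}.$$
Direct substitution gives
$$\begin{aligned}
h\ge h_1&\iff s^2RM\log d\le\nu\delta^2,\\
h\ge h_2&\iff s^2RM^2\le\nu\delta^2,\\
h\ge h_3&\iff s\log d\le\nu\delta^4,
\end{aligned}\tag{2.1}$$
and likewise with the inequalities reversed. Define
$$h_\star=\max\{h_1,\min(h_2,h_3)\},\qquad \psi_{k,r}=c_dh_\star^{\beta(1-q)}.\tag{2.2}$$

Let $\{\phi_\alpha\}$ be an orthonormal basis of the polynomials of degree less than $\beta$ on $[0,1]^k$. For a slab $Q\times[0,1]^{p-k}$, let $\phi_{Q\alpha}$ be $\phi_\alpha$ transported to $Q$ by translating and scaling its argument, and zero outside $Q$. When $k=0$, the only such function is the constant one.

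For each pair $(Q,\alpha)$, set
$$g_t=\phi_{Q\alpha}(U_t^{[k]}),\qquad Y_t=g_tX_tX_t^\top,\qquad B_{Q\alpha}=\frac1\nu\sum_tg_t\Sigma_0(U_t),\qquad b_{Q\alpha}=\frac1\nu\sum_tg_t.$$
Given estimates $\widehat B_{Q\alpha}$ of $B_{Q\alpha}$, we use
$$\widehat\Sigma_{[k]}(x)=\frac{\sum_{Q,\alpha}\widehat B_{Q\alpha}\phi_{Q\alpha}(x)}{\widehat f(x)},\qquad
\widehat f(x)=\max\Big\{\frac1L,\sum_{Q,\alpha}b_{Q\alpha}\phi_{Q\alpha}(x)\Big\},\tag{2.3}$$
with the entries of $\widehat\Sigma_{[k]}$ truncated to $[-2L,2L]$. We now fix $(Q,\alpha)$, drop these subscripts and give two choices of $\widehat B$. In both, $C_\star$ is a sufficiently large constant.

### 2.2 Shrinkage before averaging

Choose $h\in[\bar h,2\bar h]$, where $\bar h=(\log d/n)^{1/(2\beta+2p-r)}$. Let $\mathrm{soft}_\rho$ denote entrywise soft thresholding at level $\rho=C_\star\sqrt{\log d/(\nu R)}$. The first estimator thresholds within each group of the slab and then adds the results:
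$$\widehat B=\sum_{\text{groups }a}\mathrm{soft}_\rho\Big(\frac1\nu\sum_{t:\,U_t\in a}Y_t\Big).\tag{2.4}$$

### 2.3 Selection of masks

The second estimator uses $h\in[h_\star,2h_\star]$. A *mask* is a $d\times d$ matrix of zeros and ones, which we identify with its support. Its *degree* is its largest row or column sum. For a sequence of masks $G=(G_t)$, indexed by the observations in the slab, let
$$Y(G)=\frac1\nu\sum_tG_t\odot Y_t.$$
Set differences of sequences are taken term by term. We use three families.

- $\mathcal G_0$ consists of the all-ones sequence and the zero sequence.
- $\mathcal G_1$ consists of the sequences that are constant within each group and have degrees at most $C_0sM$.
- $\mathcal G_2$ consists of the sequences that take at most $M$ values within each group and have degrees at most $C_0s$.

For $N\le d$ a power of two, let $\mathcal V_N$ be the set of vectors with at most $N$ nonzero coordinates, each equal to $\pm N^{-1/2}$. Consider $v\in\mathcal V_N$ and $w\in\mathcal V_{N'}$ with $N\le N'$. If $N'>N_0$, take $\mathcal G=\mathcal G_2$. If $N'\le N_0$, take $\mathcal G=\mathcal G_0$ when $h\ge h_3$ and $\mathcal G=\mathcal G_1$ otherwise. Define
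$$\widehat G\in\arg\min_{G\in\mathcal G}\ \max_{G'\in\mathcal G}\big|v^\top Y(G'\setminus G)w\big|,\qquad \widehat\theta(v,w)=v^\top Y(\widehat G)w.$$
The rule looks for masks outside which no competitor finds much signal. It does not need to recover the unobserved cells.

Let $(\eta_{NN'})$ be the symmetric array given, for $N\le N'$, by
$$\eta_{NN'}=\begin{cases}\delta\sqrt{\log n},&N'\le N_0,\\[2pt] \delta\big(\sqrt{N/N'}+\sqrt{N_0/N'}\,\log n\big),&N'>N_0.\end{cases}$$
We take $\widehat B$ to be the symmetric matrix of least Frobenius norm satisfying
$$|v^\top\widehat Bw-\widehat\theta(v,w)|\le C_\star\eta_{NN'}\quad\text{for all }N\le N',\ v\in\mathcal V_N,\ w\in\mathcal V_{N'},\tag{2.5}$$
or zero if there is none.

## 3 Large sample theory

### 3.1 Technical assumptions

Fix $p\ge1$, $\beta>0$, $0\le q<1$ and $L\ge2$, and let $\ell=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]^p$ whose derivatives of orders $0,\ldots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

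**Assumption 1.** The pairs $(U_t,X_t)$ are independent and identically distributed. The density $f$ of $U_t$ belongs to $\mathcal H(\beta,L)$ and is at least $1/L$. Given $U_t=u$, the vector $X_t$ is $\mathsf N(0,\Sigma_0(u))$.

**Assumption 2.** $\Sigma_0$ belongs to the class $\mathcal S$ of symmetric matrix functions that satisfy (1.1), have entries in $\mathcal H(\beta,L)$ and have eigenvalues in $[1/L,L]$.

**Assumption 3.** $d\ge n^4$, $c_d\ge2$ and $\tau(2p)(\log n)^{3/2}\to0$.

The conditioning variables may be dependent on each other. Assumption 3 allows $c_d$ to diverge, and allows $\log d=n^\zeta$ for any $0<\zeta<1$.

For a matrix-valued target $T$, the risk of an estimator $\widehat T$ is
$$\mathcal R(\widehat T,T)=\sup_{\Sigma_0\in\mathcal S}\Big\{\mathsf E\sup_x\|\widehat T(x)-T(x)\|_O^2\Big\}^{1/2}.$$
Our upper bounds are attained without knowledge of $f$. Our lower bounds hold for every admissible $f$, even if it is known.

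### 3.2 Asymptotic properties

All bounds below hold for sufficiently large $n$. We begin with estimators that may use every conditioning variable.

**Theorem 1.** *Let Assumptions 1–3 hold, and take infima over all estimators based on $(U_t,X_t)_{t\le n}$.*

*(i) For every $0\le k\le p$,*
$$c\,\tau(p)\le\inf_{\widehat T}\mathcal R(\widehat T,\Sigma_{[k]})\le C\tau(p).$$
*The upper bound is attained by (2.3) and (2.4) with $r=p$.*

*(ii) We have $\inf_{\widehat T}\mathcal R(\widehat T,\Sigma_A^\star)\ge c\,\tau(p)$. If the conditioning variables are mutually independent, this infimum is also at most $C\tau(p)$.*

The lower bound in (ii) uses only the identity $\mathsf E\,\Sigma_A^\star(U_t)=\Sigma_{[0]}$. It therefore applies to every approximation that preserves the mean, including the best additive approximation.

A marginal regression is normally computed without the other conditioning variables. The next theorem gives the cost of omitting them.

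**Theorem 2.** *Let Assumptions 1–3 hold and let $0\le k\le r\le p$. Over all estimators based on $(U_t^{[r]},X_t)_{t\le n}$,*
$$c\,\psi_{k,r}\le\inf_{\widehat T}\mathcal R(\widehat T,\Sigma_{[k]})\le C\psi_{k,r}(\log n)^{3/2}.$$
*The upper bound is attained by (2.3) and (2.5).*

Call an estimator *$r$-entrywise* if its $(i,j)$-entry is a function of $(U_t^{[r]},X_{ti},X_{tj})_{t\le n}$. The function may depend on $(i,j)$.

For independent conditioning variables the optimal MAMAR weights may be taken equal to one, so that
$$\Sigma_A^\star(u)=\sum_{l=1}^p\mathcal C_l(u_l)-(p-1)\Sigma_{[0]}.\tag{3.1}$$
The MAMAR shrinkage estimator with these weights known is
$$\widetilde\Sigma(u)=S_u\Big(\sum_{l=1}^p\widehat{\mathcal C}_l(u_l)-\frac{p-1}{n}\sum_{t=1}^nX_tX_t^\top\Big).\tag{3.2}$$
Here $\widehat{\mathcal C}_l$ is a Nadaraya–Watson estimator with kernel supported on $[-1,1]$ and non-random bandwidth at most $1/4$, and $S_u$ is any non-random entrywise shrinkage rule.

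**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) For $0\le k\le r\le p$, the infimum of $\mathcal R(\widehat T,\Sigma_{[k]})$ over $r$-entrywise estimators lies between $c\,\tau(2p-r)$ and $C\tau(2p-r)$. The upper bound is attained by (2.3) and (2.4).*

*(ii) If $p\ge2$ and the conditioning variables are mutually independent, every estimator (3.2) satisfies $\mathcal R(\widetilde\Sigma,\Sigma_A^\star)\ge c\,\tau(2p)$.*

## 4 Effective dimension and sparsity of the marginal matrices

### 4.1 The three regimes

Suppose that $c_d$ is bounded and $d$ is polynomial in $n$. Up to logarithms, $\psi_{k,r}$ then has effective dimension
$$\operatorname{median}\{\,p,\ (2-3q)\beta+k,\ 2p-r\,\}.$$
The table shows the effective dimensions for the univariate marginal $\mathcal C_1$ when $\beta=2$ and $q=0$.

| Number of conditioning variables $p$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Best estimator using all variables | 2 | 3 | 4 | 5 | 6 |
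| Best estimator using $U_{t1}$ only | 3 | 5 | 5 | 5 | 6 |
| Best entrywise estimator using $U_{t1}$ only | 3 | 5 | 7 | 9 | 11 |

Now consider the unconditional covariance matrix, with $q=0$ and no conditioning variable recorded. Up to logarithms, the rate is
$$n^{-\beta/(2\beta+2p)}\ \text{ if }p\le\beta,\qquad n^{-1/4}\ \text{ if }\beta\le p\le2\beta,\qquad n^{-\beta/(2\beta+p)}\ \text{ if }p\ge2\beta.$$
Recording the conditioning variables thus gives a polynomial improvement exactly when $p<2\beta$, although the target depends only on the law of $X_t$.

Theorem 2 also covers exponential dimensions. If $\log d\ge n^{(p-r)/(2\beta+2p-r)}$, then $h_1\ge h_2$ and only the rate $\tau(p)$ remains.

### 4.2 Sparsity after averaging

The marginal matrices inherit sparsity, but with a larger exponent.

**Proposition 1.** *Let Assumptions 1–3 hold, let $k<p$, and put $q_k=(\beta q+p-k)/(\beta+p-k)$. Then*
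$$\sup_x\max_i\sum_j|\Sigma_{[k],ij}(x)|^{q_k}\le Cc_d.$$
*No smaller exponent has this property uniformly over $\mathcal S$ and $n$.*

This shows where $p$ enters when sparsity is assumed directly of a marginal matrix. Our results do not contradict Theorem 1 of Chen, Li and Linton (2017), which assumes a sparse proxy. We also do not impose their Assumption 2(ii), which bounds every $\mathsf{Var}[c_{ij,l}(U_{tl})]$ away from zero. In the present centred model it cannot hold for large $d$, because these variances sum over $j$ to at most $L^2$.

## 5 Conclusion and extension

When the sparsity pattern moves with the conditioning variables, averaging turns a few large entries into many small ones. These are harder to detect, yet together they can have an operator norm of the same order. In our model, marginalisation therefore leaves the minimax rate unchanged, and thresholding attains that rate when it is applied before averaging.

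Several questions remain. The bounds in Theorem 2 differ by $(\log n)^{3/2}$, and the estimator (2.5) requires an exhaustive search. We do not know whether its rate is attainable in polynomial time in every regime. Our tuning parameters depend on the class $\mathcal S$, and our upper bounds do not cover serial dependence or unknown means. For dependent conditioning variables we have only a lower bound for the proxy. Finally, Theorem 3(ii) concerns known MAMAR weights; with estimated weights, the bound that applies is Theorem 1(ii).

## Appendix A: Proofs of the main limit theorems

Every bandwidth used in the theorems satisfies $h\ge h_1/2$ and $\delta\le C\tau(2p)$. Hence, for large $n$,
$$\delta(\log n)^{3/2}=o(1),\qquad h^{-2\beta-p}\le n,\qquad s^2RM\le n,\qquad 1\le N_0\le n.\tag{A.1}$$
The following lemmas concern such bandwidths and are proved in Appendix B. Let $\mathsf E_U$ denote expectation given $U_1,\ldots,U_n$.

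**Lemma 1.** *For each cell $V$ there is a symmetric mask $G_V$ of degree at most $C_0s$ such that*
$$\sum_{j:(i,j)\notin G_V}|\sigma_{ij}(u)|\le C\delta\quad\text{for all }i\text{ and }u\in V.$$

**Lemma 2.** *There is an event $\mathcal D$, determined by $U_1,\ldots,U_n$ and of probability at least $1-Cd^{-4}$, on which every cell contains at most $Cnh^p$ observations and*
$$\sup_x\Big\|\widehat f(x)^{-1}\sum_{Q,\alpha}B_{Q\alpha}\phi_{Q\alpha}(x)-\Sigma_{[k]}(x)\Big\|_O\le C\delta.$$

**Lemma 3.** *Let $h\in[h_\star,2h_\star]$ and fix $(Q,\alpha)$. On $\mathcal D$, with conditional probability at least $1-Cd^{-6}$,*
$$\big|v^\top\{Y(G'\setminus G)-\mathsf E_UY(G'\setminus G)\}w\big|\le C\eta_{NN'}$$
*for all $N\le N'$, $v\in\mathcal V_N$, $w\in\mathcal V_{N'}$ and all $G,G'$ in the family assigned to $(N,N')$.*

**Lemma 4.** *If $D$ is symmetric and $|v^\top Dw|\le\eta_{NN'}$ for all $N\le N'$, $v\in\mathcal V_N$, $w\in\mathcal V_{N'}$, then $\|D\|_O\le C\delta(\log n)^{3/2}$.*

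For the lower bounds, fix a slab and let $x_0$ be the centre of its base $Q$. Take a smooth $\varphi_0$ with compact support in $(0,1)$, with $0\le\varphi_0\le1$ and $\varphi_0(1/2)=1$. Let $\varphi_V$ be $\prod_l\varphi_0(u_l)$ transported to the cell $V$. Put $\bar s=\lfloor s/2\rfloor$ and $\epsilon=\kappa h^\beta$, where $\kappa$ is a small constant. Constants $c,C$ displayed alongside $\kappa$ do not depend on it.

Let $\mathcal I,\mathcal J$ be disjoint index sets. For masks $P_V\subset\mathcal I\times\mathcal J$ of degree at most $\bar s$, define
$$\Sigma_0(u)=I_d+\epsilon\sum_{V\subset\text{slab}}\varphi_V(u)(P_V+P_V^\top).\tag{A.2}$$
This belongs to $\mathcal S$ for small $\kappa$. Indeed, the bumps have disjoint supports and height $\kappa h^\beta$, the eigenvalues lie within $\kappa\delta$ of one, and the sums in (1.1) are at most $1+\bar s\epsilon^q\le c_d$. Moreover,
$$\Sigma_{[k]}(x_0)=I_d+\epsilon\sum_V\omega_V(P_V+P_V^\top),\qquad \omega_V=\mathsf E[\varphi_V(U_t)\mid U_t^{[k]}=x_0]\asymp\frac1{RM}.\tag{A.3}$$

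For an integer $N$ with $\bar sM\le N\le2d^{1/3}$, we draw the masks at random as follows. Let $\mathcal J=\{1,\ldots,3N\}$, and let $\mathcal I$ be a uniformly chosen $N$-subset of the other indices. For each cell $V$ and each $i\in\mathcal I$ in turn, add $\bar s$ entries $(i,j)$ to $P_V$, one at a time. Each $j$ is uniform among the columns in $\mathcal J$ satisfying two conditions:

- column $j$ of $P_V$ currently has fewer than $\bar s$ ones;
- $(i,j)$ has not yet been used in any cell of the group containing $V$.

Each condition excludes at most $N$ columns. Therefore, given the past, each column has probability at most $1/N$. Let $\overline{\mathsf P}$ be the resulting mixture law of the data, and $\mathsf P_0$ the law when $\Sigma_0\equiv I_d$.

**Lemma 5.** *In each of the following cases, $\bar sM\le N\le2d^{1/3}$ and the total variation distance between $\overline{\mathsf P}$ and $\mathsf P_0$ tends to zero, provided $\kappa$ is small enough:*

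*(a) $r=p$, $h_1/2\le h\le h_1$ and $N=\lceil d^{1/3}\rceil$;*

*(b) $h_1\le h\le\min(h_2,h_3)$ and $N=\lceil N_0\rceil$.*

We also use two standard facts. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $Z$, a fixed matrix $A$ and $z>0$,
$$\mathsf P\big\{|Z^\top AZ-\operatorname{Tr}A|>C(\|A\|_F\sqrt z+\|A\|_Oz)\big\}\le2e^{-z}.\tag{A.4}$$
Next, let $\mathcal L_\Delta$ be the likelihood ratio of $\mathsf N(0,I+\Delta)$ to $\mathsf N(0,I)$. For $\|\Delta\|_O,\|\Delta'\|_O\le1/2$, Gaussian integration gives
$$\mathsf E\,\mathcal L_\Delta(Z)\mathcal L_{\Delta'}(Z)=\det(I-\Delta\Delta')^{-1/2}.\tag{A.5}$$

**Proof of Theorem 1.** *Upper bound in (i).* We show, for any $r\ge k$, that (2.4) gives risk at most $C\tau(2p-r)$. On $\mathcal D$ a group has at most $C\nu/R$ observations, and $\nu/R\ge\log d$. By (A.4), with conditional probability at least $1-Cd^{-6}$, every entry of every group sum in (2.4) is within $\rho$ of its conditional mean.

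If $|y-b|\le\rho$, then $|\mathrm{soft}_\rho(y)-b|\le\min(|b|,2\rho)$. Within a group, use the bound $2\rho$ on the union of its $M$ masks $G_V$, and the bound $|b|$ elsewhere. By Lemma 1, the absolute row sums of the symmetric matrix $\widehat B-B$ are at most
$$CR\,(sM\rho+\delta/R)\le C\delta,$$
where we used $h\ge\bar h$. Hence $\|\widehat B-B\|_O\le C\delta$.

There are at most $Cn$ pairs $(Q,\alpha)$. By Lemma 2, outside an event of probability $Cd^{-4}$, the error of (2.3) is at most $C\delta$ and the truncation is inactive. On that event the error is at most $3Ld$, which contributes $Cd^{-2}\le C\delta^2$ to the squared risk. The risk is thus at most $C\delta\le C\tau(2p-r)$. Now take $r=p$.

*Lower bound in (i).* Use the prior in Lemma 5(a). Each $P_V$ has $N\bar s$ ones. Evaluating (A.3) at the normalised indicator vectors of $\mathcal I$ and $\mathcal J$ gives
$$\|\Sigma_{[k]}(x_0)-I_d\|_O\ge\frac{\epsilon\bar s}{\sqrt3}\sum_V\omega_V\ge c\kappa\delta.\tag{A.6}$$
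The total variation distance is eventually below $1/2$. So any estimator errs by at least $c\kappa\delta/2$ with probability at least $1/4$, either under $\mathsf P_0$ or under the prior. Its risk is at least $c\kappa\delta/4$, and $\delta\asymp\tau(p)$.

*Part (ii).* The projection defining $\Sigma_A^\star$ includes an intercept, so $\int\Sigma_A^\star f=\Sigma_{[0]}$. Any estimator $\widehat T$ of the proxy gives an estimator $\int\widehat Tf$ of $\Sigma_{[0]}$ with no larger loss. The lower bound follows from (i) with $k=0$.

Under independence, the centred variables $c_{ij,l}(U_{tl})$ are orthogonal. Each has covariance with $X_{ti}X_{tj}$ equal to its own variance, which proves (3.1). Applying (i) to each term, after reordering the variables, gives the upper bound. □

**Proof of Theorem 2.** *Lower bound.* Theorem 1 gives the bound $c\,\tau(p)$ for every $r$. This suffices if $\min(h_2,h_3)<2h_1$. Otherwise choose $h\in[h_\star/2,h_\star]$. Then Lemma 5(b) and (A.6) give the bound $c\,\psi_{k,r}$ by the same testing argument.

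*Upper bound.* Work on the events of Lemmas 2 and 3, and fix $v,w$ and their family $\mathcal G$. This family contains a sequence $G^*$ with $G_t^*\supset G_V$ whenever $U_t\in V$. For $\mathcal G_0$ take all ones, for $\mathcal G_1$ take the union of the masks in each group, and for $\mathcal G_2$ take the masks $G_V$ themselves.

If a sequence $F$ is disjoint from $G^*$, Lemma 1 bounds the absolute row sums of $\mathsf E_UY(F)$ by $C\delta$. Therefore
$$|v^\top\mathsf E_UY(F)w|\le C\delta\|v\|_1\|w\|_\infty\le C\delta\sqrt{N/N'}\le C\eta_{NN'}.$$
Every family contains the zero sequence, so Lemma 3 now yields
$$|v^\top\{Y(G^*)-B\}w|\le C\eta_{NN'},\qquad \max_{G'\in\mathcal G}|v^\top Y(G'\setminus G^*)w|\le C\eta_{NN'}.$$
By the definition of $\widehat G$, the second inequality also holds with $\widehat G$ in place of $G^*$. Since
$$Y(\widehat G)-Y(G^*)=Y(\widehat G\setminus G^*)-Y(G^*\setminus\widehat G),$$
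we obtain $|\widehat\theta(v,w)-v^\top Bw|\le C\eta_{NN'}$.

Thus $B$ satisfies (2.5) when $C_\star$ is large. Lemma 4, applied to $(\widehat B-B)/(2C_\star)$, gives $\|\widehat B-B\|_O\le C\delta(\log n)^{3/2}$. The passage to the risk of (2.3) is the same as in the proof of Theorem 1. □

**Proof of Theorem 3.** (i) The estimator (2.3)–(2.4) is $r$-entrywise, and its risk was bounded above.

For the lower bound, take $h\in[\bar h/2,\bar h]$ and $D=\bar sRM\le n$. Let $\widehat T$ be $r$-entrywise, and evaluate it at $x_0$ throughout. We may assume that its risk is at most one, so that $\sum_{i\ne j}\mathsf E_0\widehat T_{ij}^2\le d$. By averaging, there are disjoint sets $\mathcal I,\mathcal J$ of size $D$ with
$$D^{-2}\sum_{i\in\mathcal I,\,j\in\mathcal J}\mathsf E_0\widehat T_{ij}^2\le\frac1{d-1}.$$
Split $\mathcal I\times\mathcal J$ into $D$ perfect matchings, and assign $\bar s$ of them to each cell of the slab. This defines a matrix (A.2), under which we denote expectation by $\mathsf E_1$.

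Each pair $(i,j)\in\mathcal I\times\mathcal J$ is correlated in just one cell $V$. Draw two copies of $U_t$ that share $U_t^{[r]}$ and are conditionally independent given it. Both lie in $V$ with probability at most $Ch^{2p-r}$. By (A.5), the likelihood ratio of $(U_t^{[r]},X_{ti},X_{tj})_{t\le n}$ has second moment at most
$$(1+Ch^{2p-r}\epsilon^2)^n\le d^{C\kappa^2}\le d^{1/4}.\tag{A.7}$$

Let $v,w$ be the normalised indicators of $\mathcal I,\mathcal J$. The Cauchy–Schwarz inequality gives
$$\mathsf E_1|v^\top\widehat Tw|\le\frac{d^{1/8}}D\sum_{i\in\mathcal I,\,j\in\mathcal J}(\mathsf E_0\widehat T_{ij}^2)^{1/2}\le2Dd^{-3/8}=o(\delta),$$
because $D/\delta\le h^{-\beta-p}\le d^{1/4}$. On the other hand, $v^\top\Sigma_{[k]}(x_0)w\ge c\kappa\delta$ by (A.3). As $\delta\asymp\tau(2p-r)$, the claim follows.

(ii) Repeat the argument with $k=r=0$, using only the cells in $W=(1/2,1]^p$ and $D=\bar s(2h)^{-p}$. Evaluate the estimator at $u_0=(1/4,\ldots,1/4)$. Since $\mathcal C_l(1/4)=I_d$, (3.1) gives
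$$\Sigma_A^\star(u_0)-I_d=-(p-1)(\Sigma_{[0]}-I_d),$$
so $|v^\top\Sigma_A^\star(u_0)w|\ge c\kappa\delta$.

The kernel weights vanish on $W$. Hence $\widetilde\Sigma_{ij}(u_0)$ is a function of $(\widetilde U_t,X_{ti},X_{tj})_{t\le n}$, where $\widetilde U_t$ equals $U_t$ outside $W$ and a fixed symbol on $W$. Two conditionally independent copies of $U_t$ given $\widetilde U_t$ both lie in a cell $V\subset W$ with probability
$$\mathsf P(U_t\in V)^2/\mathsf P(U_t\in W)\le Ch^{2p}.$$
So (A.7) holds with $r=0$, and the rest of the proof is unchanged. □

**Proof of Proposition 1.** Put $m=p-k$. Fix $x,i,j$, and let $g(y)=\sigma_{ij}(x,y)$ and $A=\sup|g|$, which we may assume positive. Apply (B.1) below to a cube of side $(A/C_1)^{1/\beta}\le1$ containing a maximiser of $|g|$. This gives $\int|g|^q\ge cA^{q+m/\beta}$. Consequently,
$$|\Sigma_{[k],ij}(x)|\le CA^{1-q}\int|g|^q\le C\Big(\int|g|^q\Big)^{1/q_k}.$$
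Raising to the power $q_k$ and summing over $j$ proves the bound.

In the example used for Theorem 3(i), a row of $\Sigma_{[k]}(x_0)$ has of order $c_dh^{-\beta q-m}$ entries of order $h^{\beta+m}$. For any exponent below $q_k$, its power sum divided by $c_d$ diverges as $h\to0$. □

## Appendix B: Proofs of the technical lemmas

**Proof of Lemma 1.** We first show that there is $C_1\ge L$ such that, for $g\in\mathcal H(\beta,L)$ and a cube $V$ of side $h\le1$ in any dimension up to $p$,
$$A:=\sup_V|g|\ge C_1h^\beta\quad\Longrightarrow\quad\frac1{|V|}\int_V|g|^q\ge cA^q.\tag{B.1}$$
For large $C_1$, the Taylor polynomial $P$ of degree $\ell$ satisfies $\sup_V|g-P|\le A/6$. By equivalence of norms on polynomials, $P$ has Lipschitz constant at most $Ch^{-1}\sup_V|P|$ on $V$. Hence $|P|\ge\frac12\sup_V|P|\ge5A/12$ on a fixed fraction of $V$. There $|g|\ge A/4$, which proves (B.1).

Let $G_V=\{(i,j):\sup_V|\sigma_{ij}|\ge C_1h^\beta\}$. Averaging (1.1) over $V$ and using (B.1) bounds its degree by $C_0s$. The remaining entries in a row have absolute sum at most $(C_1h^\beta)^{1-q}c_d\le C\delta$. □

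**Proof of Lemma 2.** Each cell count is binomial with mean at most $Lnh^p$, and $nh^p\ge c\log d$. The claim about counts follows from the Chernoff bound and a union bound over at most $n$ cells.

For independent centred symmetric $d\times d$ matrices with $\|Z_t\|_O\le b$ and $\|\sum_t\mathsf EZ_t^2\|_O\le a$, the matrix Bernstein inequality (Tropp, 2012) states that
$$\mathsf P\Big(\Big\|\sum_tZ_t\Big\|_O\ge z\Big)\le2d\exp\Big\{-\frac{z^2}{2a+2bz/3}\Big\}.$$
Apply it to the centred versions of $g_t\Sigma_0(U_t)$ and $g_tI_d$, with $b=C$ and $a=C\nu$. With probability at least $1-Cd^{-4}$, all $B_{Q\alpha}$ and $b_{Q\alpha}$ are within $C\sqrt{\log d/\nu}\le C\delta$ of their means.

It remains to bound the bias. Let $f_k$ be the density of $U_t^{[k]}$, and let $\Pi$ be the $L^2$ projection on piecewise polynomials spanned by the $\phi_{Q\alpha}$. The means of $\sum b_{Q\alpha}\phi_{Q\alpha}$ and $\sum B_{Q\alpha}\phi_{Q\alpha}$ are $\Pi f_k$ and $\Pi\Gamma$, where
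$$\Gamma(x)=f_k(x)\Sigma_{[k]}(x)=\int\Sigma_0(x,y)f(x,y)\,dy.$$
On each $Q$, the operator $\Pi$ has a kernel bounded by $Ch^{-k}$ and reproduces polynomials of degree $\ell$. Thus $|\Pi f_k-f_k|\le Ch^\beta$.

For fixed $y$, the set $Q\times\{y\}$ lies in one cell $V$. Consider the projection error of $(\Sigma_0f)(\cdot,y)$ on $Q$. Each entry in $G_V$ is at most $Ch^\beta$ in modulus, by Taylor's theorem. The other entries have absolute row sums at most $C\delta$, by Lemma 1 and the kernel bound. The operator norm is therefore at most $C(sh^\beta+\delta)\le C\delta$.

Integrating over $y$ gives $\sup_x\|\Pi\Gamma-\Gamma\|_O\le C\delta$. The result follows since $\widehat f,f_k\ge1/L$ and $\|\Sigma_{[k]}\|_O\le L$. □

**Proof of Lemma 3.** Put $A_t=(vw^\top)\odot(G_t'\setminus G_t)$. The quantity to be bounded is the centred version of $\nu^{-1}\sum_tg_tX_t^\top A_tX_t$, which has at most $C\nu$ terms.

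Fix $(N,N')$. Suppose that $\|A_t\|_F\le a$ and $\|A_t\|_O\le b$, and that there are at most $e^z$ possible sequences $(A_t)$, where $z\ge\log d$. Apply (A.4) to the block diagonal matrix with blocks $g_t\Sigma_0(U_t)^{1/2}A_t\Sigma_0(U_t)^{1/2}$. A union bound shows that all the deviations are at most
$$C\big(a\sqrt{z/\nu}+bz/\nu\big)\tag{B.2}$$
with conditional probability at least $1-2d^{-8}$. There are at most $d^2$ pairs $(N,N')$, so it suffices to bound (B.2) for each family. Note that $N_0\log d\le\nu$, by (2.1) and $h\ge h_1$.

*Family $\mathcal G_0$.* Here $N'\le N_0$ and $h\ge h_3$. Take $a=b=1$ and $z=CN'\log d\le C\nu$. Then (B.2) is at most $C\sqrt{N_0\log d/\nu}\le C\delta$.

*Family $\mathcal G_1$.* Here $N'\le N_0$, and $h\ge h_2$ because $h_\star\le h<h_3$. Each $A_t$ has at most $C_0sM$ nonzero entries in any row or column, and at most $N$ nonzero rows. These entries have modulus $(NN')^{-1/2}$. So we may take
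$$a=C\sqrt{sM/N'},\qquad b=\min\{a,\ CsM/\sqrt{NN'}\}.$$
The sequence is determined by $v,w$ and by $R$ lists, each of at most $C_0NsM$ positions among at most $NN'\le n^2$. Thus $z=z_1+z_2$, with
$$z_1=CN'\log d\le C\nu,\qquad z_2=CRNsM\log n.$$
Using $b\le a$, the contribution of $z_1$ to (B.2) is at most $C\sqrt{sM\log d/\nu}\le C\delta$. Using the other bound on $b$ and (2.1), the contribution of $z_2$ is at most $C(\delta\sqrt{\log n}+\delta^2\log n)\le C\delta\sqrt{\log n}$.

*Family $\mathcal G_2$.* In the same way, take
$$a=C\sqrt{s/N'},\qquad b=\min\{a,\ Cs/\sqrt{NN'}\}.$$
The sequence $(A_t)$ is determined by the two sequences $((vw^\top)\odot G_t)$ and $((vw^\top)\odot G_t')$. Each of these is specified by one of $M$ labels for every observation, together with $RM$ lists of at most $C_0Ns$ signed positions among $d^2$. In particular, $w$ itself need not be specified. Thus $z=z_1+z_2$, with
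$$z_1=C\nu\log n,\qquad z_2=CRMNs\log d.$$
The contribution of $z_1$ is at most $C\sqrt{s/N'}\log n=C\delta\sqrt{N_0/N'}\log n$. By (2.1), the contribution of $z_2$ is at most $C\sqrt{N/N'}(\delta+\delta^2)$. □

**Proof of Lemma 4.** Order the coordinates of a unit vector $v$ by decreasing modulus. Let $v^{(j)}$ retain those with ranks $2^j,\ldots,2^{j+1}-1$, and put $a_j=2^{j/2}|v_{(2^j)}|$. Then $v^{(j)}$ lies in $a_j$ times the convex hull of $\mathcal V_{2^j}$, and monotonicity gives $\sum_ja_j^2\le2$. Decomposing two unit vectors in this way yields $\|D\|_O\le2\|(\eta_{NN'})\|_O$.

Split $(\eta_{NN'})/\delta$ into three arrays. The terms $\sqrt{N/N'}$ have bounded row sums. The block $N,N'\le N_0$ has $O(\log n)$ rows and entries $\sqrt{\log n}$, so its norm is $O((\log n)^{3/2})$. The remaining array has squared Frobenius norm at most
$$(\log n)^2\sum_{j:\,2^j>N_0}(2j+1)N_02^{-j}\le C(\log n)^3.\qquad\square$$

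**Proof of Lemma 5.** Take two independent draws from the prior, mark the second by primes, and let $K=|\mathcal I\cap\mathcal I'|$. For masks $P,P'$ from the two draws, define
$$\Lambda(P,P')=-\log\det(I_d-\epsilon^2PP'^\top)=\sum_{l\ge1}\frac{\epsilon^{2l}}l\operatorname{Tr}\{(PP'^\top)^l\}.$$
The series converges because $\epsilon\bar s\le1/2$, and its terms are nonnegative.

Both masks lie in $\mathcal J^c\times\mathcal J$. Hence, for $\Delta=a(P+P^\top)$ and $\Delta'=a'(P'+P'^\top)$ with $0\le a,a'\le\epsilon$, the matrix $I_d-\Delta\Delta'$ is block diagonal, and its two blocks have equal determinants. The right side of (A.5) is then
$$\det(I_d-aa'PP'^\top)^{-1}\le e^{\Lambda(P,P')}.\tag{B.3}$$

A fixed set of $j$ indices lies in $\mathcal I$ with probability at most $\{N/(d-3N)\}^j$. Expanding a product over $\mathcal I'$ gives, for $N\le2d^{1/3}$,
$$\mathsf E\,d^{K/4}\le\Big(1+\frac{d^{1/4}N}{d-3N}\Big)^N\to1.\tag{B.4}$$
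A likelihood ratio whose second moment tends to one has total variation distance tending to zero. We bound this second moment by (B.4) in each case.

*Case (a).* Here $M=1$, and $\bar s\le n\le N$. The design has the same law under both hypotheses, so we may condition on a design with at most $Cnh^p$ observations per cell. By (B.3), the conditional second moment is at most
$$\mathsf E\exp\Big\{Cnh^p\sum_V\Lambda(P_V,P_V')\Big\}.\tag{B.5}$$

Fix $\mathcal I$ and the primed draw, and reveal the unprimed entries one at a time. Let $P$ be the current state of $P_V$, and write $P'=P_V'$. By the matrix determinant lemma, adding $(i,j)$ increases $\Lambda$ by $-\log(1-\epsilon^2\xi_j)$, where
$$\xi=P'^\top(I_d-\epsilon^2PP'^\top)^{-1}e_i.$$
By the Neumann series, $(I_d-\epsilon^2PP'^\top)^{-1}e_i$ is nonnegative with $\ell_1$ norm at most two. Thus $0\le\xi_j\le2$ and $\sum_j\xi_j\le2\bar s$. If $i\notin\mathcal I'$, then $P'^\top e_i=0$ and so $\xi=0$.

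The exponent in (B.5) therefore increases by at most $\lambda\xi_j$, where $\lambda=Cnh^p\epsilon^2\le C\kappa^2\log d$. By convexity,
$$\mathsf E(e^{\lambda\xi_j}\mid\text{past})\le1+\frac1N\sum_j\frac{\xi_j}2(e^{2\lambda}-1)\le\exp(\bar se^{2\lambda}/N).$$
There are $K\bar sR$ steps with $i\in\mathcal I'$. For small $\kappa$, (A.1) gives $\bar s^2Re^{2\lambda}\le nd^{1/12}\le N$. So (B.5) is at most $\mathsf Ee^K$, and (B.4) applies.

*Case (b).* By (2.1),
$$s^2RM\log d\le\nu\delta^2\le N_0\log d.$$
Hence $N\ge\bar sM$, while $N\le2n\le2d^{1/3}$ by (A.1).

The trace $\operatorname{Tr}\{(PP'^\top)^l\}$ counts closed walks of length $2l$ that alternate between the two masks. Such a walk starts in $\mathcal I\cap\mathcal I'$, and there are at most $\bar s^{2l-1}$ from each starting point. It follows that
$$\Lambda(P,P')\le\epsilon^2|P\cap P'|+K\epsilon^4\bar s^3,\qquad \Lambda(P,P')\le2N\bar s\epsilon^2\le2\kappa^2\le1.\tag{B.6}$$

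Write $V\sim V'$ when two cells of the slab belong to the same group. There are $RM^2$ such ordered pairs. Two conditionally independent copies of $U_t$ given $U_t^{[r]}$ fall in a given pair with probability at most $Ch^{2p-r}$. By (B.3), the expected product of the two likelihood ratios for one observation is at most
$$1+Ch^{2p-r}\sum_{V\sim V'}\big(e^{\Lambda(P_V,P'_{V'})}-1\big).$$
Now use $e^x-1\le2x$ on $[0,1]$, the bounds (B.6), and the identity $nh^{2p-r}RM^2=\nu$. The second moment for $n$ observations is at most
$$\mathsf E\exp\Big\{\lambda\sum_{V\sim V'}|P_V\cap P'_{V'}|+C\kappa^4K\frac{\nu\delta^4}s\Big\},\qquad \lambda=\frac{C\kappa^2\nu\delta^2}{s^2RM^2}.\tag{B.7}$$
Since $h\le h_2$, we have $\lambda\le1$ for small $\kappa$.

Again reveal the unprimed entries one at a time. The primed masks within a group are disjoint, so each step increases the sum in (B.7) by zero or one. An increase requires $i\in\mathcal I'$, and then has conditional probability at most $\bar sM/N$. There are $K\bar sRM$ such steps. Given $\mathcal I$ and the primed draw, the first term in (B.7) thus contributes a factor of at most
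$$\exp(2\lambda K\bar s^2RM^2/N)\le\exp(C\kappa^2K\nu\delta^4/s).$$
Finally, $h\le h_3$ gives $\nu\delta^4/s\le\log d$. So (B.7) is at most $\mathsf E\,d^{C\kappa^2K}$, and (B.4) completes the proof. □
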